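\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\age}{\operatorname{age}}
\newcommand{\pn}[1]{\|#1\|_{\pi,4}}

\begin{document}
\title{Braess's Paradox for the Age of Gossip in Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how one new edge changes the average version age of information (vAoI) when every node splits a fixed gossip rate equally among its neighbors. It has been asserted that a new edge can never increase the vAoI. We determine how much of this assertion holds for typical edges of the Erd\H{o}s--R\'enyi graph $G(n,p)$ with $np/\log n\to\infty$. Our main result is an asymptotic formula for the effect of an edge in terms of the degrees of its endpoints. If also $n^2(1-p)\to\infty$, it shows that the proportion of missing edges whose addition increases the average vAoI is
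\[
\Phi\Big(-\frac{6\sqrt2}{\pi^2}\,\frac{\log n}{\sqrt{np(1-p)}}\Big)+o(1)
\]
in probability, where $\Phi$ is the standard normal distribution function. This proportion passes from $0$ to $1/2$ when $np(1-p)$ has order $\log^2 n$. We also show that when $K_n$ is built one edge at a time in random order, asymptotically half of the steps make the network staler.
\end{abstract}

\section{Introduction}
Peer-to-peer systems and sensor networks often keep their data current by gossiping over links that were formed at random. A basic design question for such a system is whether one more link will make its data fresher.

We study this question for the version age of information (vAoI), which counts how many updates a node lags behind a source. Yates~\cite{yates} showed that the vAoI is linear on the empty graph $\overline{K_n}$ and logarithmic on the clique $K_n$. Rings, grids and hypercubes were studied in~\cite{su}, and Maranzatto and Michelen~\cite{mm} found the order of the age on every bounded-degree graph by relating it to first passage percolation. Maranzatto~\cite{mar} asked how the vAoI evolves between $\overline{K_n}$ and $K_n$, and showed that its average over $G(n,p)$ drops from polynomial to logarithmic when $p$ has order $\log n/n$. The existence of a threshold is deduced there from a monotonicity lemma \cite[Lemma~5]{mar}, which states that adding an edge never increases the version age. The same statement is used in~\cite{smu}.

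The lemma is false in general, because a new edge takes gossip rate away from the old edges at its endpoints. Section~\ref{sec:model} gives an example on three nodes. One might still hope to recover the lemma for the \emph{average} age and a \emph{typical} edge of a \emph{random} graph. This paper shows how far that repair can go when $np\gg\log n$. It succeeds if $np(1-p)\ll\log^2n$, and it fails for asymptotically half of all pairs if $np(1-p)\gg\log^2 n$. We also find the limiting proportion throughout the transition.

A link that harms a network is an instance of Braess's paradox~\cite{braess}, which is known to be common in random traffic networks~\cite{vr}. The results closest to ours concern random walks on $G(n,p)$. Eldan, R\'acz and Schramm~\cite{ers} proved that for fixed $p$, at least a proportion $1/8-o(1)$ of the missing edges decrease the normalized spectral gap. Bodirsky, Ciardo and Kang~\cite{bck} proved that for Kemeny's constant the paradox disappears once $np$ exceeds a constant multiple of $\log n$. Both quantities are functions of the eigenvalues of an $n\times n$ matrix. The vAoI comes from a recursion over all $2^n$ vertex sets, and we need a different method. The main theorems are stated in Section~\ref{sec:summary}.

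\section{System Model and Background}\label{sec:model}
\subsection{Version Age of Information}
Let $G$ be a graph on $\N=\{1,\dots,n\}$ with adjacency matrix $A$ and degrees $d_i$. Put $P_{ij}=A_{ij}/d_i$, with a zero row if $i$ is isolated. A source creates new versions at rate $\lambda_e$ and sends its current version to each node at rate $\lambda/n$. Node $i$ sends its version to node $j$ at rate $\lambda P_{ij}$, and $j$ keeps the newer of the two. All these events form independent Poisson processes. Ages are proportional to $\lambda_e/\lambda$, so we set $\lambda_e=\lambda=1$.

Let $v_G(S)$ be the limiting expected number of versions by which the freshest node of $S$ trails the source. Yates~\cite{yates} proved that
\begin{equation}\label{eq:yates}
v_G(S)=\frac{1+\sum_{i\notin S}\sum_{j\in S}P_{ij}\,v_G(S\cup\{i\})}{|S|/n+\sum_{i\notin S}\sum_{j\in S}P_{ij}} .
\end{equation}
For example, if $n=3$ and the only edge is $12$, then $v_G(\{1\})=15/8$. Adding the edge $23$ raises this to $48/25$. Our object of study is the average
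\[
\age(G)=\frac1n\sum_{j\in\N}v_G(\{j\}).
\]

We work with the spread of a single message. Given a nonnegative matrix $Q$, let $i$ \emph{call} $j$ at rate $Q_{ij}$, and let the source call each node at rate $1/n$. A node becomes informed when it is called by the source or by an informed node. Let $S_t$ be the informed set at time $t$, with $S_0=\emptyset$ unless stated otherwise, and let $T_j$ be the time at which $j$ is informed. For $Q=P$, the first passage representation of the age \cite[Theorem~2 and Section~1.1]{mm} says that $v_G(\{j\})=\E T_j$. Define
\[
V(S)=\E\Big[\int_0^\infty(n-|S_t|)\,dt\ \Big|\ S_0=S\Big],\qquad F(Q)=V(\emptyset).
\]
Then $F(P)=n\age(G)$. We also write $F(G)$ for $F(P)$, and likewise for derivatives of $F$.

\subsection{Random Graphs}
Throughout, $G\sim G(n,p)$ and
\[
d=np,\qquad \sigma=\sqrt{np(1-p)},\qquad d/\log n\to\infty .
\]
Let $\pi(i)=d_i/\sum_jd_j$, let $\Pi f=\sum_i\pi(i)f(i)$, and let $E(S)$ be the set of edges inside $S$. The following standard facts are proved in Appendix~A.

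\begin{lemma}\label{lem:good}
There is a sequence $\epsilon_n\to0$ such that with probability $1-O(n^{-100})$,
\begin{enumerate}
\item $|d_i-d|\le\epsilon_nd$ for every $i$;
\item $P-\Pi$ has operator norm at most $\epsilon_n$ on $L^2(\pi)$;
\item $|E(S)|\le300|S|\big(1+d\sqrt{|S|/n}\big)$ for every $S\subseteq\N$.
\end{enumerate}
\end{lemma}
We call a graph with these three properties \emph{good}.

\section{Notation and Summary of Results}\label{sec:summary}
Logarithms are natural, $C$ denotes a constant that may change between occurrences, and $n$ is taken large. We write $o_{\Prob}(b)$ for a random variable whose ratio to $b$ tends to zero in probability, and $\Phi$ for the standard normal distribution function. The graphs $G+uv$ and $G-uv$ are $G$ with the pair $uv$ made present and absent, respectively.

\begin{definition}
Let $\Delta_{uv}=\age(G+uv)-\age(G-uv)$. The pair $uv$ is \emph{Braess} if $\Delta_{uv}>0$.
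\end{definition}
So adding a Braess non-edge makes the network staler, and deleting a Braess edge makes it fresher.

\begin{theorem}\label{thm:formula}
Suppose $np/\log n\to\infty$. For fixed distinct vertices $u,v$ of $G(n,p)$,
\[
nd^2\,\Delta_{uv}=\frac{\pi^2}{3}\,(d_u+d_v-2d)-4\log n+o_{\Prob}(\sigma+\log n).
\]
\end{theorem}

\begin{theorem}\label{thm:fraction}
Suppose $np/\log n\to\infty$ and $n^2(1-p)\to\infty$. The proportion of non-edges of $G(n,p)$ that are Braess, and the proportion of edges that are Braess, are both
\[
\Phi\Big(-\frac{6\sqrt2}{\pi^2}\,\frac{\log n}{\sqrt{np(1-p)}}\Big)+o_{\Prob}(1).
\]
\end{theorem}

\begin{theorem}\label{thm:process}
Start from $\overline{K_n}$ and add the $\binom n2$ edges one at a time in uniformly random order. The proportion of steps that strictly increase the average version age tends to $1/2$ in probability.
\end{theorem}

The two terms of Theorem~\ref{thm:formula} have an informal explanation. With an extra neighbor, a node is less likely to repeat a call or to call back the node that informed it. This saving accumulates over the $\log n$ time units in which the message spreads exponentially. On the other hand, the new edge redirects calls to $u$ and $v$. If their degrees are above average, they are more likely than other nodes to have the message already. This matters only in the final stage of the spread, but degrees fluctuate by $\sigma$, which can far exceed $\log n$. The two effects balance when $p$ or $1-p$ has order $\log^2n/n$.

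A single edge moves the age very little. In $G(n,1/2)$ the age is about $\log n$, while $\Delta_{uv}$ has order $n^{-5/2}$. We therefore estimate derivatives of $F$ directly. Section~\ref{sec:sens} bounds derivatives of all orders. Section~\ref{sec:exchange} shows that they depend only weakly on which vertices are involved, so that they can be replaced by averages. Section~\ref{sec:second} computes the averages, and Section~\ref{sec:main} proves the theorems.

For a set $S$ we write $k=|S|$, $x=k/n$, $U=\N\setminus S$ and $S+j=S\cup\{j\}$. We put $x_t=|S_t|/n$, and $S^{(k)}$ is the informed set when it has size $k$. The $L^4(\pi)$ norm of a function on $\N$ is $\pn{\cdot}$. On a good graph $\pi(i)=(1+o(1))/n$ for all $i$. For a function $X$ of the random graph, let
\[
\|X\|_q=\big(\E\big[|X|^q\,\one[G\text{ is good}]\big]\big)^{1/q}.
\]
We write $o_2(b)$ and $O_2(b)$ for terms whose $\|\cdot\|_2$ norm is $o(b)$ and $O(b)$. The law of $G$ and goodness are invariant under relabeling. Hence a norm may be bounded by fixing a good graph and averaging over the labels of the vertices involved.

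\section{Sensitivity to the Gossip Rates}\label{sec:sens}
In this section $G$ is a fixed good graph and $\E$ refers to the spreading process, except inside the norms $\|\cdot\|_q$. Constants are uniform over good graphs.

The process jumps from $S$ to $S+j$ at rate $q(S,j)=1/n+\sum_{i\in S}P_{ij}$. Let $r(S)=\sum_{j\in U}q(S,j)$ and $r_k=\min_{|S|=k}r(S)$, and put $k_1=\lceil0.99n\rceil$.

\begin{lemma}\label{lem:rates}
Uniformly in $S\ne\N$ and $0\le k\le k'\le k_1$,
\begin{gather}
r(S)=(1+o(1))(|S|+1)(1-x),\qquad \sum_{i,j\in S}P_{ij}\le C|S|\Big(\frac1d+\sqrt x\Big),\label{eq:rate}\\
\sum_{l=k}^{k'}\frac1{r_l}\le\log\frac{k'+1}{k+1}+C.\label{eq:harm}
\end{gather}
Moreover $F(G)=(1+o(1))\,n\log n$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:good}.2 gives $|\langle\one_S,P\one_U\rangle_\pi-\pi(S)\pi(U)|\le\epsilon_n\pi(S)\pi(U)$. So gossip contributes $(1+o(1))|S|(1-x)$ to $r(S)$, and the source contributes $1-x$. The second part of \eqref{eq:rate} follows from Lemma~\ref{lem:good}.3.

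Since $r(S)=|S|+1-x-\sum_{i,j\in S}P_{ij}$, the two parts of \eqref{eq:rate} show that for $l\le k_1$,
\[
\frac1{r_l}-\frac1{l+1}\le \frac{C}{l+1}\Big(\frac1d+\sqrt{l/n}\Big).
\]
These errors have bounded sum because $d\ge\log n$, which proves \eqref{eq:harm}. The last claim follows from $F(G)=\E\sum_{k<n}(n-k)/r(S^{(k)})$.
\end{proof}

The value of informing node $j$ in state $S$ is
\[
h_S(j)=V(S)-V(S+j),\qquad\text{with average}\quad \bar h_S=\frac1n\sum_jh_S(j).
\]
Run the processes from $S$ and $S+j$ with the same calls. Then $h_S(j)$ is the expected time integral of the number of nodes reached from $j$ but not from $S$ or the source. Thus $h_S\ge0$, it vanishes on $S$, and it \emph{decreases as $S$ grows}. Conditioning on the first jump gives
\begin{equation}\label{eq:bellman}
n-|S|=\sum_jq(S,j)h_S(j)=\bar h_S+\sum_{i\in S}(Ph_S)(i).
\end{equation}

\begin{lemma}\label{lem:value}
For every nonempty $S$ there is a function $g_S\ge0$ with
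\[
h_S\le\frac{C(1-x)^{1/4}}x+g_S,\qquad \pn{g_S}\le C\Big(\frac{1-x}x\Big)^{1/4}.
\]
In particular $\pn{h_S}\le C(1-x)^{1/4}/x$.
\end{lemma}
\begin{proof}
Subtracting \eqref{eq:bellman} for $S+j$ from \eqref{eq:bellman} for $S$ gives, for $j\in U$,
\[
\sum_{y\in U}q(S,y)\big(h_S(j)-h_{S+y}(j)\big)=1+(Ph_{S+j})(j).
\]
Write $r=r(S)$ and $h'=\sum_{y\in U}q(S,y)h_{S+y}/r$, a convex combination. Since $h_{S+j}\le h_S$,
\begin{equation}\label{eq:hrec}
rh_S\le rh'+\one_U+\one_UPh_S .
\end{equation}
The operator $P-\Pi$ has norm $o(1)$ on $L^2(\pi)$ and at most $2$ on $L^\infty$. By Riesz--Thorin interpolation it has norm $o(1)$ on $L^4(\pi)$.

First let $k\ge k_1$ and $l=n-k\ge1$. The operator $\one_UP\one_U$ has norm at most $\pi(U)+o(1)\le0.011$ on $L^4(\pi)$, and $r\ge0.98l$. Let $H_l$ be the maximum of $\pn{h_S}$ over $|U|=l$. Then $H_0=0$, and \eqref{eq:hrec} gives
\[
(1-0.02/l)H_l\le H_{l-1}+\frac2l\,(l/n)^{1/4}.
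\]
Using $(l-1)^{1/4}\le l^{1/4}(1-\frac1{4l})$, induction yields $H_l\le10(l/n)^{1/4}$. So here we may take $g_S=h_S$.

For $1\le k\le k_1$ we show by downward induction that $h_S\le a_k+f_S$, where $\Pi f_S=0$ and $\pn{f_S}\le b_k$. We can start with $a_{k_1}=10$ and $b_{k_1}=20$. In this range $r\ge3/2$, so $(r-P)^{-1}$ preserves nonnegativity, and \eqref{eq:hrec} gives $h_S\le(r-P)^{-1}(rh'+1)$. This inverse divides constants by $r-1$. It preserves mean-zero functions, and on them its $L^4(\pi)$ norm is at most $1/(r-1/4)$. Hence the induction continues with
\[
a_k+1=\frac{r_k}{r_k-1}(a_{k+1}+1),\qquad b_k=\frac{r_k}{r_k-1/4}\,b_{k+1}.
\]
By \eqref{eq:harm} and $\sum_l r_l^{-2}\le C$, we get $a_k\le C/x$ and $b_k\le Cx^{-1/4}$. Take $g_S=|f_S|$.
\end{proof}

\begin{lemma}\label{lem:occ}
For every node $i$ and every $1\le k<n$,
\[
w_k(i):=\E\int_{T_i}^\infty e^{(t-T_i)/16}\,\one[|S_t|=k]\,dt\le\frac Cn(1-x)^{-9/8}.
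\]
\end{lemma}
\begin{proof}
Let $p_k(i)=\Prob[i\in S^{(k)}]$ and $M_k=\max_ip_k(i)/\pi(i)$. Since $\pi P=\pi$,
\[
p_{k+1}(i)-p_k(i)\le\frac{1/n+\sum_ap_k(a)P_{ai}}{r_k}\le\pi(i)\,\frac{2+M_k}{r_k}.
\]
So $2+M_{k+1}\le(2+M_k)(1+1/r_k)$, and \eqref{eq:harm} gives $2+M_k\le C(k+1)$ for $k\le k_1$. Substituting back, for each $l\le k_1$ the probability that $i$ is the $l$th informed node is at most $C/n$.

Given the order in which the nodes are informed, the holding times are independent exponentials, and the one at size $j$ has rate at least $r_j$. By \eqref{eq:rate}, $1/(r_j-\frac1{16})\le\frac2j+\frac2{n-j}$ for $1\le j<n$. If $i$ is the $l$th informed node and $l\le k$, the conditional expectation of the integral is therefore at most
\[
\frac1{r_k-\frac1{16}}\prod_{j=l}^{k-1}\frac{r_j}{r_j-\frac1{16}}\le\frac{C}{nx(1-x)}\Big(\frac kl\Big)^{1/8}(1-x)^{-1/8}.
\]
By the first paragraph, $\E[(k/l)^{1/8};\,l\le k]\le Cx$. Here values $l>k_1$ occur only if $x\ge0.99$, and they contribute $O(1)$.
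\end{proof}

We now differentiate $F$. Write $\partial_{ij}=\partial/\partial Q_{ij}$, so that $\partial_{ii}F=0$. Derivatives are evaluated at $P$ unless another graph is indicated. Put $\partial_{i*}=\sum_yP_{iy}\partial_{iy}$, with the coefficients held fixed. A \emph{pattern} $\Gamma$ is a nonempty multiset of arcs $ij$, and $\partial_\Gamma=\prod_{ij\in\Gamma}\partial_{ij}$. A \emph{root} of $\Gamma$ is a vertex of $\Gamma$ that no arc enters.

Let $L$ be the generator of $S_t$, acting on functions that vanish at $\N$. Then $V=(-L)^{-1}(n-|\cdot|)$. So $F$ is a rational function whose denominator $\prod_{S\ne\N}r(S)$ is positive for $Q\ge0$. The generator is affine in $Q$, with $(\partial_{ij}L)f(S)=\one[i\in S](f(S+j)-f(S))$. Differentiate the inverse $m$ times and use $(-L)^{-1}=\int_0^\infty e^{tL}dt$. This expresses $\partial_\Gamma F$ as the sum, over the $m!$ orderings $i_1j_1,\dots,i_mj_m$ of the arcs of $\Gamma$, of
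\begin{equation}\label{eq:deriv}
\int_{0<t_1<\dots<t_m}\E\sum_{I\subseteq\{1,\dots,m-1\}}(-1)^{m-|I|}\,\one[i_m\in S^I_{t_m}]\,h_{S^I_{t_m}}(j_m)\,dt_1\cdots dt_m .
\end{equation}
Here $S^I$ is the process with an extra call from $i_a$ to $j_a$ at time $t_a$ for each $a\in I$. Formula \eqref{eq:deriv} is a finite-state form of the perturbation formula for Poisson processes; see~\cite{last}.

For any graph, good or not, $(-L)^{-1}$ has norm at most $n^2$ on $L^\infty$. So derivatives of order at most four are always $O(n^{11})$. For a random variable that is always $O(n^{12})$, dropping the indicator of goodness changes $\|\cdot\|_2$ by $O(n^{-38})$. This is negligible in all our estimates, and we will not display it.

\begin{lemma}\label{lem:deriv}
There is a function $\Lambda\ge0$ on $\N$ with $\pn\Lambda\le C\log n$ such that for every $m\ge1$ and all arcs,
\begin{equation}\label{eq:analytic}
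|\partial_{i_1j_1}\cdots\partial_{i_mj_m}F|\le64^{m-1}(m-1)!\sum_{a=1}^m\Lambda(j_a).
\end{equation}
In particular $\|\partial_\Gamma F\|_4=O(\log n)$ for each fixed pattern $\Gamma$. If $\Gamma$ has at least two roots, then $\|\partial_\Gamma F\|_4=O(1)$.
\end{lemma}
\begin{proof}
Define
\[
\Lambda(j)=\max_i\E\int_{T_i}^\infty e^{(t-T_i)/32}h_{S_t}(j)\,dt .
\]
Split $h_S$ as in Lemma~\ref{lem:value}, and apply Cauchy--Schwarz to the part involving $g_S$. With $w_k=\max_iw_k(i)$ this gives
\[
\Lambda(j)\le C\sum_{k=1}^{n-1}w_k\frac{(1-x)^{1/4}}x+\sum_{k=1}^{n-1}\Big(\frac{w_k}{r_k}\,\E\, g_{S^{(k)}}(j)^2\Big)^{1/2}.
\]
By Lemma~\ref{lem:occ} the first sum is $O(\log n)$. By Minkowski's inequality the second has $L^4(\pi)$ norm at most $\frac Cn\sum_kx^{-3/4}(1-x)^{-13/16}=O(1)$.

The inner sum in \eqref{eq:deriv} vanishes unless $T_{i_1}\le t_1$. This is immediate for $m=1$. For $m\ge2$, the first extra call otherwise has no effect, and the terms cancel in pairs. Since $S^I_t\supseteq S_t$, the inner sum has absolute value at most $2^{m-1}h_{S_{t_m}}(j_m)$. Integrating over $t_1,\dots,t_{m-1}$ gives the factor
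\[
\frac{(t_m-T_{i_1})^{m-1}}{(m-1)!}\le32^{m-1}e^{(t_m-T_{i_1})/32}.
\]
Summing over the orderings proves \eqref{eq:analytic}.

Now suppose $\Gamma$ has two roots, and fix an ordering. Write $i=i_1$, $j=j_m$ and $t=t_m$, and choose a root $z\ne i$. Then $z\ne j$. We may also assume $j\ne i$, since otherwise the integrand is zero. The terms with $z\notin S_t^I$ sum to zero. Indeed, they vanish if $z=i_m$, and otherwise they cancel in pairs on toggling an extra call made by $z$.

A remaining term is nonzero only if $j\notin S^I_t$. In that case, deleting the extra calls to and from $j$ does not change $S^I_t$. Deleting also the extra calls made by $z$ keeps $z$ informed and can only increase $h_{S^I_t}(j)$. So the inner sum has absolute value at most
\[
C\,\one[T_i\le t_1]\sum_I\one[z\in S^I_t]\,h_{S^I_t}(j),
\]
where $I$ now uses no arc incident to $z$ or $j$. These processes $S^I$ do not depend on the labels of $z$ and $j$. Take the $L^4$ norm over a uniform choice of these two labels. By Lemma~\ref{lem:value}, the norm of $\one[z\in S]h_S(j)$ is at most $C\psi(x)$, where $\psi(x)=x^{-3/4}(1-x)^{1/4}$ is decreasing. By Minkowski's inequality and Lemma~\ref{lem:occ}, the norm of \eqref{eq:deriv} is at most
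\begin{equation}\label{eq:tworoots}
C\,\E\int_{T_i}^\infty e^{(t-T_i)/16}\psi(x_t)\,dt\le\frac Cn\sum_{k=1}^{n-1}x^{-3/4}(1-x)^{-7/8}=O(1).
\end{equation}
This holds for every choice of the other labels, which proves the last claim.
\end{proof}

The next lemma turns derivatives into changes of the graph. For a set $Z$ of bounded size, put $\Lambda_Z=\sum_{j\in Z}(\Lambda(j)+(P\Lambda)(j))$. Since $P$ is a contraction on $L^4(\pi)$, we have $\|\Lambda_Z\|_4=O(\log n)$.

\begin{lemma}\label{lem:local}
Let $G'$ differ from $G$ only on pairs inside $Z$, and let $A'$ be its adjacency matrix. For a fixed pattern $\Gamma$ with vertices in $Z$,
\[
\partial_\Gamma F(G')=\partial_\Gamma F+\sum_{i,j\in Z}\frac{A'_{ij}-A_{ij}}{d_i}(\partial_{ij}-\partial_{i*})\partial_\Gamma F+O(\Lambda_Z/d^2).
\]
In particular $\partial_\Gamma F(G')=\partial_\Gamma F+O(\Lambda_Z/d)$. Along the segment joining the rate matrices of two such graphs, parametrized by $[0,1]$, the third derivative of $F$ is $O(\Lambda_Z/d^3)$.
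\end{lemma}
\begin{proof}
Perturb $P$ by adding $\theta_{ij}$ to entry $ij$ for $i,j\in Z$, and adding $\theta_i$ times row $i$ of $P$ to that row for $i\in Z$. By \eqref{eq:analytic}, each partial derivative of order $m\ge1$ in $\theta$ at $0$ has absolute value at most $64^mm!\,\Lambda_Z$. So the Taylor series of $F$ converges for $|\theta|_1<1/64$. Its derivatives of any fixed positive order are $O(\Lambda_Z)$ for $|\theta|_1\le1/128$. By the identity theorem, the series equals the rational function $F$ wherever the denominator of $F$ is nonzero in this region.

If $d'_i$ are the degrees of $G'$, its rate matrix corresponds to $\theta_{ij}=(A'_{ij}-A_{ij})/d'_i$ and $\theta_i=-\sum_j\theta_{ij}$. These are $O(1/d)$, and $1/d'_i=1/d_i+O(1/d^2)$. All claims now follow from Taylor's theorem.
\end{proof}

\section{Exchanging Two Vertices}\label{sec:exchange}
We now use the randomness of the graph, and in this section $\E$ refers to $G$. Let $\Gamma[v\to w]$ be the pattern $\Gamma$ with its vertex $v$ replaced by $w$. For $w$ outside $\Gamma$ define
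\[
\rho(\Gamma,v)=\|\partial_\Gamma F-\partial_{\Gamma[v\to w]}F\|_2 .
\]
We use two observations.

\emph{Averaging over neighbors.} Let $Z$ be a bounded set containing $i$. Let $Y_y(G)$, $y\notin Z$, be functions that are carried to one another by relabelings fixing $Z$. Suppose that on good graphs the weights $\omega_y\ge0$ satisfy $\sum_y\omega_y\le1$ and $\omega_y\le2A_{iy}/d$. By Jensen's inequality,
\begin{equation}\label{eq:transfer}
\Big\|\sum_{y\notin Z}\omega_yY_y\Big\|_2^2\le\frac2d\sum_{y\notin Z}\E[A_{iy}Y_y^2]\le2\,\E\big[Y_y(G+iy)^2\big],
\end{equation}
where on the right $y$ is any vertex outside $Z$. For a vertex $z\ne i$ of $\Gamma$, apply this to $Y_y=\partial_{\Gamma[z\to y]}F-\partial_\Gamma F$, with $Z$ consisting of $i$ and the vertices of $\Gamma$. By Lemma~\ref{lem:local}, inserting the edge $iy$ changes $Y_y$ by $O_2(\log n/d)$. Each $y\in Z$ has $P_{iy}\le2/d$ and $Y_y=O_2(\log n)$. Hence for patterns with at most three arcs,
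\begin{equation}\label{eq:neighbor}
\Big\|\sum_yP_{iy}\,\partial_{\Gamma[z\to y]}F-\partial_\Gamma F\Big\|_2\le2\rho(\Gamma,z)+O(\log n/d).
\end{equation}

\emph{Moving one edge.} Suppose $f(G)$ changes sign when the labels $v,w$ are swapped in $G$. For $z\ne v,w$ put
\[
\nabla_zf=f(G+zv-zw)-f(G-zv+zw).
\]
Reveal all of $G$, except that for each $z$ adjacent to exactly one of $v,w$ we do not reveal which one. The hidden choices are independent fair signs. Reversing them all swaps $v$ and $w$, so $f$ has conditional mean zero. The Efron--Stein inequality~\cite{es} bounds the variance of a function of fair signs by the sum of the mean squares of its half-differences. A given $z$ carries a sign with probability $2p(1-p)$, independently of $\nabla_zf$. Therefore
\begin{equation}\label{eq:poincare}
\E f^2\le\frac{\sigma^2}{2n}\sum_{z\ne v,w}\E(\nabla_zf)^2 .
\end{equation}
For $f=\partial_\Gamma F-\partial_{\Gamma[v\to w]}F$, Lemma~\ref{lem:local} gives
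\begin{equation}\label{eq:nabla}
\nabla_zf=\frac{(\partial_{zv}-\partial_{zw})f}{d_z}+\frac{(\partial_{vz}-\partial_{v*})f}{d_v}-\frac{(\partial_{wz}-\partial_{w*})f}{d_w}+O_2\Big(\frac{\log n}{d^2}\Big).
\end{equation}
By \eqref{eq:neighbor}, the second and third terms are controlled by exchanging $z$ in a larger pattern. We can therefore iterate, gaining a factor $\sigma/d\le d^{-1/2}$ each time.

Let $\langle\partial_\Gamma F\rangle$ denote the average of $\partial_\Gamma F$ over all assignments of labels in $\N$ to the vertices of $\Gamma$, with repetitions allowed.

\begin{lemma}\label{lem:exchange}
Let $v$ be a vertex of a pattern $\Gamma$.
\begin{enumerate}
\item If $\Gamma$ has at most three arcs, then $\rho(\Gamma,v)=O(\log n/\sqrt d)$.
\item If $\Gamma$ has at most two arcs and a root other than $v$, then $\rho(\Gamma,v)=o(1)$.
\item If $\Gamma$ has at most two arcs, then $\partial_\Gamma F=\langle\partial_\Gamma F\rangle+o_2(\log n)$. If it also has two roots, the error is $o_2(1)$.
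\end{enumerate}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:local} gives $\nabla_zf=O_2(\log n/d)$ for every $z$, so item one follows from \eqref{eq:poincare}.

For item two, let $z$ lie outside $\Gamma$. The four patterns in $(\partial_{zv}-\partial_{zw})f$ each have two roots, namely $z$ and the given root. So this numerator is $O_2(1)$ by Lemma~\ref{lem:deriv}. By \eqref{eq:neighbor} and item one, the other two numerators in \eqref{eq:nabla} are $O_2(\log n/\sqrt d)$. For the boundedly many $z$ in $\Gamma$ we keep the bound $O_2(\log n/d)$. Then \eqref{eq:poincare} gives
\[
\rho(\Gamma,v)\le\frac C{\sqrt d}\Big(1+\frac{\log n}{\sqrt d}+\frac{\log n}{\sqrt n}\Big)=o(1).
\]

For item three, all but a proportion $O(1/n)$ of the assignments give a copy of $\Gamma$ that is disjoint from $\Gamma$. We reach such a copy by replacing one vertex at a time, using item one or item two at each step. The remaining assignments contribute $O_2(\log n/n)$ by Lemma~\ref{lem:deriv}.
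\end{proof}

\section{Second Derivatives}\label{sec:second}
Here $\E$ again refers to the spreading process on a fixed good graph, and $\iint$ denotes integration over $0<s<t$. Let $S^{j,s}$ be the process in which $j$ is additionally informed at time $s$. By \eqref{eq:deriv}, for any labels,
\[
\partial_{ij}F=-\E\int_0^\infty\one[i\in S_t]h_{S_t}(j)\,dt,\qquad \partial_{ij}\partial_{ab}F=J(ij,ab)+J(ab,ij),
\]
where
\[
J(ij,ab)=\E\iint\one[i\in S_s]\Big(\one[a\in S_t]h_{S_t}(b)-\one[a\in S_t^{j,s}]h_{S_t^{j,s}}(b)\Big).
\]
The next two lemmas produce the two constants of Theorem~\ref{thm:formula}.

\begin{lemma}\label{lem:zeta}
For distinct $u,v,w,z$,
\[
\partial_{uv}\partial_{zv}F=\frac{\pi^2}3+o_2(1),\qquad \partial_{uv}\partial_{zw}F=o_2(1).
\]
\end{lemma}
\begin{proof}
Both patterns have two roots. By Lemma~\ref{lem:exchange}.3 it suffices to compute their averages on a good graph. Put $\varphi(S)=x\bar h_S$. Since $h_{S_t^{v,s}}(v)=0$,
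\begin{align*}
\langle\partial_{uv}\partial_{zv}F\rangle&=2\,\E\iint x_s\,\varphi(S_t),\\
\langle\partial_{uv}\partial_{zw}F\rangle&=\frac2n\sum_v\E\iint x_s\big(\varphi(S_t)-\varphi(S_t^{v,s})\big).
\end{align*}

Let $\chi$ be a fixed piecewise continuous function with $0\le\chi(x)\le C(1-x)^{1/4}$. Condition on the order in which nodes are informed and use \eqref{eq:rate}. This gives
\begin{align}
\E\iint x_s\,\chi(x_t)&=(1+o(1))\sum_{k=1}^{n-1}\frac{\chi(k/n)}{(k+1)(1-k/n)}\sum_{l=1}^k\frac{l}{(l+1)(n-l)}\nonumber\\
&\longrightarrow\int_0^1\frac{\chi(x)}{x(1-x)}\log\frac1{1-x}\,dx.\label{eq:integral}
\end{align}
The convergence holds because the $k$th summand is at most $\frac Cn x^{-1}(1-x)^{-3/4}\log\frac1{1-x}$, and this function of $x$ is increasing and integrable.

Lemma~\ref{lem:value} gives $0\le\varphi(S)\le C(1-x)^{1/4}$. Fix $\epsilon>0$. For $x\ge\epsilon$ the $L^2(\pi)$ norm of $h_S$ is bounded, so \eqref{eq:bellman} and Lemma~\ref{lem:good}.2 give
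\[
1-x=\langle\one_S,Ph_S\rangle_\pi+o(1)=\pi(S)\,\Pi h_S+o(1)=\varphi(S)+o(1).
\]
Consequently every set $S\supseteq S_t$ satisfies
\[
\Big|\varphi(S)-\Big(1-\frac{|S|}n\Big)\Big|\le C(1-x_t)^{1/4}\big(\one[x_t\notin[\epsilon,1-\epsilon]]+o(1)\big),
\]
with $C$ independent of $\epsilon$. Apply \eqref{eq:integral} and then let $\epsilon\to0$. This shows that replacing $\varphi(S)$ by $1-|S|/n$ changes both averages by $o(1)$.

The first average therefore tends to $2\int_0^1x^{-1}\log\frac1{1-x}\,dx=\pi^2/3$. For the second, the conditional expectation of $\int_s^\infty(|S_t^{v,s}|-|S_t|)\,dt$ given $S_s$ is $h_{S_s}(v)$. So the second average is
\[
\frac2n\,\E\int_0^\infty\varphi(S_s)\,ds+o(1)\le\frac Cn\sum_{k<n}\frac1{r_k}+o(1)=o(1).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:log}
For distinct $u,v,w$ we have $\partial_{uv}\partial_{vu}F=0$ and
\[
\partial_{uv}\partial_{vw}F=-\log n+o_2(\log n),\qquad(\partial_{uv}-\partial_{uw})\partial_{uv}F=2\log n+o_2(\log n).
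\]
\end{lemma}
\begin{proof}
Since $h_S(i)=0$ for $i\in S$, we always have $J(ij,ai)=0$. This proves the first claim. Define
\begin{align*}
W(u,v,w)&=\E\iint\one[u\in S_s]\,h_{S_t^{v,s}}(w),\\
B(u,v,w)&=\E\int_{T_u}^\infty(t-T_u)\,\one[v\in S_t]\,h_{S_t}(w)\,dt.
\end{align*}
From the definition of $J$ we have $J(uv,vw)=B-W$ and $J(uv,uw)=J(uw,uw)-W$. Hence
\begin{equation}\label{eq:W}
\partial_{uv}\partial_{vw}F=B-W,\qquad(\partial_{uv}-\partial_{uw})^2F=2W(u,v,w)+2W(u,w,v).
\end{equation}
Taking the $L^4$ norm over the labels $v,w$ as in \eqref{eq:tworoots} gives $B=O_2(1)$. Also $\partial_{uv}^2F-\partial_{uw}^2F=o_2(\log n)$ by Lemma~\ref{lem:exchange}.1. Since
\[
2(\partial_{uv}-\partial_{uw})\partial_{uv}=(\partial_{uv}-\partial_{uw})^2+\partial_{uv}^2-\partial_{uw}^2,
\]
the third claim follows from the second.

To prove the second claim we compare with a first derivative. By \eqref{eq:bellman} we have $\bar h_\emptyset=n$. Together with Lemmas~\ref{lem:rates} and~\ref{lem:value} and the bound $\sum_{l\le k}1/r_l\le C\log(k+2)$, this gives
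\begin{equation}\label{eq:source}
\E\int_0^\infty(1+t)\,\bar h_{S_t}\,dt\le Cn\sum_{k=0}^{n-1}\frac{\log(k+2)}{(k+1)^2}(1-x)^{-3/4}=O(n).
\end{equation}
Integrating \eqref{eq:bellman} along the process now yields
\[
\frac1n\sum_u\partial_{u*}F=-\frac{F(G)}n+O(1)=-(1+o(1))\log n .
\]
By \eqref{eq:neighbor} and Lemma~\ref{lem:exchange}, each $\partial_{u*}F$ equals $\langle\partial_{uv}F\rangle+o_2(\log n)$. Therefore
\begin{equation}\label{eq:first}
\langle\partial_{uv}F\rangle=-\log n+o_2(\log n).
\end{equation}

Next, decompose according to the time $s$ at which $v$ is informed. For any labels $v,w$,
\[
-\partial_{vw}F=\E\iint\Big(\frac1n+\sum_uP_{uv}\one[u\in S_s]\Big)\one[v\notin S_s]\,h_{S_t^{v,s}}(w).
\]
The coefficient of $P_{uv}$ lies between $W-B$ and $W$. So by \eqref{eq:W},
\[
\Big|\sum_uP_{uv}\,\partial_{uv}\partial_{vw}F-\partial_{vw}F\Big|\le\frac1n\,\E\int_0^\infty t\,h_{S_t}(w)\,dt+\sum_uP_{uv}B(u,v,w).
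\]
Average this over $v,w\in\N$. The first term on the right contributes $O(1)$ by \eqref{eq:source}. In $B$ use $t-T_u\le R+(t-T_u)^2/R$, with $R=\sqrt{\log n}$. The second term then contributes at most
\begin{align*}
&\frac Rn\,\E\int_0^\infty\bar h_{S_t}\sum_{u,v\in S_t}P_{uv}\,dt+\frac C{Rn}\sum_w\Lambda(w)\\
&\qquad\le CR\sum_{k=1}^{n-1}\frac{1/d+\sqrt x}{k(1-x)^{3/4}}+\frac{C\log n}R=O(\sqrt{\log n}),
\end{align*}
by \eqref{eq:rate} and Lemmas~\ref{lem:value} and~\ref{lem:deriv}. Thus
\[
\frac1{n^2}\sum_{u,w}\sum_vP_{uv}\,\partial_{uv}\partial_{vw}F=\langle\partial_{uv}F\rangle+O(\sqrt{\log n}).
\]
The inner sum vanishes if $u=w$. If $u\ne w$, it equals $\langle\partial_{uv}\partial_{vw}F\rangle+o_2(\log n)$ by \eqref{eq:neighbor} and Lemma~\ref{lem:exchange}. The second claim follows from \eqref{eq:first} and Lemma~\ref{lem:exchange}.3.
\end{proof}

\section{Adding an Edge to an Erd\H{o}s--R\'enyi Graph}\label{sec:main}
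Adding $uv$ moves gossip rate from the old arcs $uw$ to the new arc $uv$. The effect of such a move is measured by $f_w=(\partial_{uv}-\partial_{uw})F$. For $\alpha,\beta\in\{0,1\}$, let $G^{\alpha\beta}$ be $G$ with $A_{uv}$ set to $\alpha$ and $A_{uw}$ set to $\beta$. Put $\kappa=\pi^2/3$.

\begin{lemma}\label{lem:key}
For distinct $u,v,w$,
\[
d\,f_w(G^{\alpha\beta})=\kappa(d_v-d_w)+4(\alpha-\beta)\log n+o_2(\sigma+\log n).
\]
\end{lemma}
\begin{proof}
Apply \eqref{eq:nabla} to $f_w$, with $z\notin\{u,v,w\}$. The first numerator is $2\kappa+o_2(1)$ by Lemma~\ref{lem:zeta}. The other two are $o_2(1)$ by \eqref{eq:neighbor} and Lemma~\ref{lem:exchange}.2, because $u$ is a root of each of the patterns $\{uv,vz\}$, $\{uw,vz\}$, $\{uv,wz\}$ and $\{uw,wz\}$.

The function $f=d\,f_w-\kappa(d_v-d_w)$ changes sign when $v$ and $w$ are swapped. Since $\nabla_z(d_v-d_w)=2$, we have just shown that $\nabla_zf=o_2(1)$ for $z\ne u$. Also $\nabla_uf=O_2(\log n)$ by Lemma~\ref{lem:local}. So \eqref{eq:poincare} gives
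\begin{equation}\label{eq:linear}
d\,f_w(G)=\kappa(d_v-d_w)+o_2(\sigma+\log n).
\end{equation}

It remains to pass from $G$ to $G^{\alpha\beta}$. By Lemma~\ref{lem:local} and $d_i=(1+o(1))d$,
\[
d\big(f_w(G^{\alpha\beta})-f_w(G)\big)=(\alpha-A_{uv})K_v+(\beta-A_{uw})K_w+o_2(\log n),
\]
where $K_j=(\partial_{uj}-\partial_{u*}+\partial_{ju}-\partial_{j*})f_w$. Let $y$ be a new vertex. By \eqref{eq:neighbor} and Lemma~\ref{lem:exchange}.1, replacing $*$ by $y$ costs $o_2(\log n)$. Up to this error,
\begin{align*}
K_v={}&(\partial_{uv}-\partial_{uw})\partial_{uv}F-\partial_{vu}\partial_{uw}F-\partial_{uv}\partial_{vy}F\\
&+\partial_{uv}\partial_{vu}F+\partial_{uw}\partial_{vy}F-(\partial_{uv}-\partial_{uw})\partial_{uy}F .
\end{align*}
By Lemma~\ref{lem:log}, the first line is $(2+1+1)\log n+o_2(\log n)$. The three terms in the second line are $o_2(\log n)$ by Lemmas~\ref{lem:log}, \ref{lem:zeta} and~\ref{lem:exchange}.1, respectively. So $K_v=4\log n+o_2(\log n)$, and by symmetry $K_w=-4\log n+o_2(\log n)$. Finally,
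\[
\|A_{uv}-A_{uw}\|_2\log n\le\sigma\sqrt{2/n}\,\log n=o(\sigma+\log n).
\]
Combining these estimates with \eqref{eq:linear} proves the lemma.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:formula})]
Let $G^0=G-uv$ and $G^1=G+uv$. Write $P^0,P^1$ for their rate matrices and $d_i^0$ for the degrees in $G^0$. The matrices differ only in rows $u$ and $v$. The derivative of $F$ along row $u$ of $P^1-P^0$ is $(d^0_u+1)^{-1}\sum_wP^0_{uw}f_w$. The trapezoid rule and the third-derivative bound of Lemma~\ref{lem:local} give
\[
nd^2\Delta_{uv}=d^2\big(F(G^1)-F(G^0)\big)=\frac{d}{d_u^0+1}D_u+\frac d{d_v^0+1}D_v+O_2(\log n/d).
\]
Here
\[
D_u=\frac12\sum_{\alpha\in\{0,1\}}\sum_wP^0_{uw}\,d\,f_w(G^\alpha),
\]
and $D_v$ is defined in the same way with $u$ and $v$ interchanged.

If $P^0_{uw}>0$, then $G^\alpha=G^{\alpha1}$. Apply \eqref{eq:transfer}, with weights $P^0_{uw}$, to the error term of Lemma~\ref{lem:key} for $\beta=1$. Inserting the edge $uw$ changes that error term by at most $\kappa$. We obtain
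\[
D_u=\kappa\Big(d_v-\sum_wP^0_{uw}d_w\Big)-2\log n+o_2(\sigma+\log n).
\]
Condition on the edges at $u$, and suppose $d_u^0\ge d/2$, which has probability $1-o(1)$. Then $\sum_wP^0_{uw}d_w$ has mean $1+(n-2)p$ and variance at most $4\sigma^2/d_u^0\le8$. So it equals $d+o_{\Prob}(\log n)$, and
\[
D_u=\kappa(d_v-d)-2\log n+o_{\Prob}(\sigma+\log n).
\]
The same holds for $D_v$ with $d_u$ in place of $d_v$. By Chebyshev's inequality both are of order at most $\sigma+\log n$ in probability. Their prefactors tend to $1$ in probability, and adding the two terms proves the theorem.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:fraction})]
We treat non-edges; for edges, replace $1-A_{uv}$ by $A_{uv}$ and $1-p$ by $p$. The number of non-edges is $(1+o_{\Prob}(1))\mu$, where $\mu=(1-p)\binom n2\to\infty$. Note that $\Delta_{uv}$ is independent of $A_{uv}$. By passing to subsequences, we may assume that $\sigma/\log n$ has a limit in $[0,\infty]$.

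If the limit is $0$, Theorem~\ref{thm:formula} and Chebyshev's inequality give $\Prob[\Delta_{uv}>0]\to0$. The result then follows from Markov's inequality.

Otherwise $\sigma\to\infty$. Let $s_{uv}$ be the sum of the degrees of $u$ and $v$ in $G-uv$, and let
\[
\xi_{uv}=\one[\kappa(s_{uv}-2d)>4\log n].
\]
The variable $s_{uv}$ is binomial with parameters $2(n-2)$ and $p$, so $(s_{uv}-2d)/(\sqrt2\sigma)$ is asymptotically standard normal. Hence
\[
\E\xi_{uv}=\tau+o(1),\qquad\text{where }\tau=\Phi\Big(-\frac{4\log n}{\sqrt2\,\kappa\sigma}\Big)=\Phi\Big(-\frac{6\sqrt2\log n}{\pi^2\sigma}\Big).
\]
The normal law has no atoms, so Theorem~\ref{thm:formula} shows that $\xi_{uv}=\one[\Delta_{uv}>0]$ with probability $1-o(1)$. By Markov's inequality, the number of Braess non-edges is $X+o_{\Prob}(\mu)$, where $X=\sum_{u<v}(1-A_{uv})\xi_{uv}$.

For disjoint pairs $uv$ and $u'v'$, the vector $(\xi_{uv},\xi_{u'v'})$ is independent of $(A_{uv},A_{u'v'})$. The two degree sums share only four edge variables. Omitting these makes the indicators independent, and changes them with probability $o(1)$. Therefore
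\[
\E X=(\tau+o(1))\mu,\qquad\E X^2\le(\tau^2+o(1))\mu^2+O(n^3(1-p)^2)+\mu .
\]
The last two terms are $o(\mu^2)$, so $X/\mu=\tau+o_{\Prob}(1)$ by Chebyshev's inequality.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:process})]
Give the pairs independent uniform arrival times in $(0,1)$. Given that $uv$ arrives at time $p$, the graph just before its arrival is distributed as $G(n,p)-uv$. Let $\xi_{uv}$ indicate that the degrees of $u$ and $v$ in this graph sum to more than $2np$.

For each fixed $p\in(0,1)$, $\sigma$ has order $\sqrt n$. So Theorem~\ref{thm:formula} and the central limit theorem show that, with conditional probability $1-o(1)$, the step increases the age exactly when $\xi_{uv}=1$. The conditional mean of $\xi_{uv}$ tends to $1/2$. For two disjoint pairs with given arrival times, omitting the four shared pairs as above shows that the conditional mean of $\xi_{uv}\xi_{u'v'}$ tends to $1/4$. By dominated convergence all three statements hold unconditionally. Markov's and Chebyshev's inequalities finish the proof as before.
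\end{proof}

\section{Remarks}
Our results concern the fine structure of the age and are consistent with the orders of magnitude stated in~\cite{mar} for $G(n,p)$. Indeed, Lemma~\ref{lem:rates} gives $\age(G)=(1+o_{\Prob}(1))\log n$ throughout our range. What fails is edge-by-edge monotonicity, even for the average age and a typical edge of $G(n,1/2)$.

The assumption $np/\log n\to\infty$ makes the graph nearly regular, and it is used again in Lemma~\ref{lem:exchange}.2. We have not treated $p=\Theta(\log n/n)$, where the threshold of~\cite{mar} lies. For $\log n\ll np\ll\log^2n$, Theorem~\ref{thm:fraction} shows that Braess pairs are rare, but it does not decide whether they exist. Theorem~\ref{thm:formula} suggests looking among pairs with $d_u+d_v>2d+(12/\pi^2)\log n$. Such pairs are atypical in that range, and handling them would require a large-deviation version of the theorem. It would also be interesting to find the corresponding proportion when the average age is replaced by the age of the stalest node.

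\section*{Appendix A}
\begin{proof}[Proof (Lemma~\ref{lem:good})]
By the Chernoff bound, for large $C$ all degrees are within $C\sqrt{d\log n}=o(d)$ of $d$ with probability $1-O(n^{-100})$. This is item one.

For item two we use the matrix Bernstein inequality~\cite{tropp}. If $X_a$ are independent centered symmetric $n\times n$ matrices of norm at most $1$, and $\|\sum_a\E X_a^2\|\le s$, then
\[
\Prob\Big[\Big\|\sum_aX_a\Big\|\ge t\Big]\le2n\exp\Big(-\frac{t^2}{2s+2t/3}\Big).
\]
Apply this to $A-\E A$, with one summand for each pair, $s=d$ and $t=C\sqrt{d\log n}$. With probability $1-O(n^{-100})$ we get $\|A-p\one\one^{\mathsf T}\|=o(d)$. Let $D$ be the diagonal matrix of degrees. By item one, $D^{-1/2}AD^{-1/2}$ is within $o(1)$ of a rank-one matrix in operator norm, so its second singular value is $o(1)$. It is similar to $P$, which is self-adjoint on $L^2(\pi)$ and fixes the constants. Item two follows.

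For item three, let $|S|=k\ge1$, $x=k/n$ and $t=300k(1+d\sqrt x)$. The binomial variable $|E(S)|$ has mean at most $kxd/2$, so
\[
\Prob[|E(S)|\ge t]\le\Big(\frac{ekxd}{2t}\Big)^t\le\Big(\frac xe\Big)^{t/2}\le\Big(\frac xe\Big)^{150k}.
\]
There are at most $(e/x)^k$ sets of size $k$, and $(k/en)^k$ decreases on $1\le k\le n$. The union bound is therefore at most $n(en)^{-149}$.
\end{proof}

\end{document}
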